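# Deterministic versus stochastic noise in highly smooth zero-order optimization: tight oracle complexity in the non-Euclidean setup

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient-free minimization of a stochastic convex function with smoothness of order $\beta\ge2$ in the overparameterized regime. When the dimension is large and the minimizer is bounded in the $\ell_1$-norm, we determine the minimax number of function evaluations up to logarithmic factors, under both deterministic and stochastic adversarial noise. Deterministic noise is tolerable up to a dimension-free level of order $\varepsilon^{\beta/(\beta-1)}$, and far above this level no polynomial number of evaluations suffices. Below it, deterministic noise costs the same as stochastic noise if $\beta\ge3$, and can cost polynomially more if $\beta<3$. The upper bounds come from an accelerated method whose multilevel sparse estimator converts the bias caused by the noise into variance. For $\beta\ge3$ we also find the price of noise in every $\ell_p$-norm with $p<2$.

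## 1 Introduction

We consider the stochastic convex problem
$$\min_{x\in\mathbb R^d}\{f(x):=\mathbb E_\xi f(x,\xi)\},\tag{1}$$
where the only available information is the values of $f(x,\xi)$, corrupted by noise of level $\Delta$. The noise may be *deterministic*, like a rounding or modelling error, or *stochastic*. Averaging removes the second kind but not the first, so deterministic noise is usually regarded as the more harmful.

Bychkov et al. [1] studied (1) under higher-order smoothness [2–4] and overparameterization [5]. Their method tolerates deterministic noise of order $\varepsilon^{\beta/(\beta-1)}/d$, whatever the batch size and the norm. Its tolerance to stochastic noise grows with the batch size, an effect called overbatching. They also observed that a change of norm trades oracle calls against noise. These are guarantees for one method. They leave open what the true trade-off is, and whether deterministic noise is really more expensive.

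In the Euclidean setup the admissible deterministic noise must decrease with the dimension [6, 7]. The $\ell_1$ setup with Euclidean smoothness was studied in [8], and the survey [9] notes the absence of noise lower bounds for $\ell_1$. The closest work is Loginov et al. [10]. On the $\ell_1$ ball, with smoothness measured in $\ell_1$, they show that adversarial noise of order $\varepsilon^{\beta/(\beta-1)}$ is tolerable. Under unit stochastic noise they place the complexity between $d\varepsilon^{-2(\beta+1)/\beta}$ and $d\varepsilon^{-2\beta/(\beta-1)}\log^2(2d)$. We determine the whole dependence on the noise level. Our contributions are the following.

- We find the oracle complexity under deterministic noise for every $\beta\ge2$, and the level at which it stops being polynomial. In particular, overbatching also works against deterministic noise.
- We find the oracle complexity under stochastic noise. The two complexities agree at all admissible levels exactly when $\beta\ge3$.
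- For $\beta\ge3$ and $1<p<2$, we show that the price of noise is linear in $d$. Its exponent in $\varepsilon$ has a phase transition at $p=2\beta/(2\beta-1)$.

**Paper organization.** Section 2 gives the notation and assumptions. Section 3 presents the algorithm and the theorems, and Section 4 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $l=\lceil\beta\rceil-1$. Constants $c,C>0$, and those hidden in $\lesssim$, depend only on $\beta$ and $p$ and may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ also hide powers of $\log d$.

**Assumption 1 (smoothness).** Each $f(\cdot,\xi)$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2 (higher-order smoothness).** For all $x,y,\xi$,
$$\|D^lf(x,\xi)-D^lf(y,\xi)\|\le LR^{2-\beta}\|x-y\|^{\beta-l}.$$

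**Assumption 3 (overparameterization).** There is a minimizer $x^*$ with $\|x^*\|_p\le R$ and $\mathbb E\|\nabla f(x^*,\xi)\|^2\le\sigma_*^2$. We write $f^*=f(x^*)$.

An oracle call specifies any point $x\in\mathbb R^d$ and either a fresh sample $\xi$ or an earlier one. It returns $f_\delta(x,\xi)=f(x,\xi)+\delta$, under one of two models.

- *Deterministic noise:* $\delta=\delta(x)$ is a fixed measurable function with $|\delta(x)|\le\Delta$.
- *Stochastic noise:* the errors satisfy $\mathbb E\delta_t^2\le\Delta^2$ and need not be centered. They are independent of each other, of the samples and of the method's randomization.

Let $T_{\rm det}$ and $T_{\rm sto}$ be the least numbers of calls with which a randomized method guarantees $\mathbb Ef(\hat x)-f^*\le\varepsilon$ for all such problems and noises. Put
$$\kappa=\frac{LR^2}{\varepsilon},\qquad s=\frac{\sigma_*^2R^2}{\varepsilon^2},\qquad \nu=\frac\Delta\varepsilon,\qquad \theta=\min\Big\{1,\frac2{\beta-1}\Big\}.$$
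Throughout, $\kappa$ exceeds a sufficiently large constant and $d\ge\kappa^4$. In the algorithm and proofs we rescale so that $L=R=1$, and hence $\kappa=1/\varepsilon$.

## 3 Main results: the multilevel zero-order algorithm

A probe of length $h$ supported on $k$ coordinates has amplitude $h/\sqrt k$. Deterministic noise then biases each partial derivative by at most $\Delta\sqrt k/h$. Sparse probes therefore have small bias, but they rarely see a given coordinate, so a large partial derivative has a huge variance. We use denser probes as control variates. This follows the idea of multilevel Monte Carlo [11], with nested subsampling as in [12].

Fix $h>0$ and an integer $J\ge0$. Let
$$\tau_j=h\sqrt{\frac{2^j}{d(J+1)}},\qquad \tau=\tau_J.$$
Draw $z^0$ uniformly from $\{\pm1\}^d$. Obtain $z^j$ from $z^{j-1}$ by setting each coordinate to zero independently with probability $1/2$. Let $w^j=\sum_{k\ne j}\tau_k\tilde z^{k,j}$, where each $\tilde z^{k,j}$ is a fresh independent copy of $z^k$. All the vectors $w^j+\tau_jz^j$ have the same law, and $U$ denotes a vector with that law.

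Let $n=1$ if $\beta<3$ and $n=l$ otherwise, and put $c_a=(-1)^{a-1}\binom na$. With one fresh sample $\xi$, define
$$\psi_\delta(u)=\sum_{a=1}^n\frac{c_a}{a}f_\delta(x+au,\xi),\qquad M_j=\frac{\psi_\delta(w^j+\tau_jz^j)-\psi_\delta(w^j-\tau_jz^j)}{2\tau_j},$$
$$\hat g=M_0z^0+\sum_{j=1}^J2^j(M_j-M_{j-1})z^j.\tag{2}$$
One draw of $\hat g$ takes $2n(J+1)$ calls.

The algorithm is a variant of accelerated stochastic mirror descent [13]. It writes the iterate as a sum of $S$ blocks, with block $b$ in
$$X_b=\{x:\|x\|_1\le R_b,\ \|x\|\le D_b\}.$$
For $p=1$ there is a single block, with $R_1=D_1=1$. For a probability vector $\pi=(\pi^+,\pi^-)\in\mathbb R^{2d}$, put $x^b(\pi)=R_b(\pi^+-\pi^-)$. Let $W=S\max_bR_b^2$, and let $\operatorname{clip}_t$ truncate each coordinate to $[-t,t]$.

> **Algorithm 1.** Inputs: $N$, $B$, and parameters $(h_b,J_b)$ for each block. Start from uniform $\pi_0^b$ and $x_0=x_0^{ag}=0$. For $k=0,\dots,N-1$:
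>
> 1. Set $\eta_k=\frac{k+1}8$, $\alpha_k=\frac2{k+2}$ and $x_k^{md}=(1-\alpha_k)x_k^{ag}+\alpha_kx_k$.
> 2. For each $b$, compute $2\lceil\log_2d\rceil+5$ batch means, each of $B$ draws of (2) at $x_k^{md}$. Let $\bar g$ be the first of them and $\tilde g$ their coordinatewise median. Set $g_k^b=\tilde g+\operatorname{clip}_{W/(4\eta_kR_b)}(\bar g-\tilde g)$.
> 3. Let $\pi_{k+1}^b$ minimize $\eta_k\langle g_k^b,x^b(\pi)\rangle+W\,\mathrm{KL}(\pi\|\pi_k^b)$ subject to $x^b(\pi)\in X_b$.
> 4. Set $x_{k+1}=\sum_bx^b(\pi_{k+1}^b)$ and $x_{k+1}^{ag}=(1-\alpha_k)x_k^{ag}+\alpha_kx_{k+1}$.
>
> Return $x_N^{ag}$.

### 3.1 Deterministic adversarial noise

**Theorem 1.** *Let $\beta\ge2$ and $p=1$.*

*(a) If $\nu\le c\,\kappa^{-1/(\beta-1)}$, then*
$$T_{\rm det}=\tilde\Theta\big(\kappa+s+d\nu^2\kappa^{\theta}+d\kappa^2\nu^{2\beta-2}\big).$$
*Algorithm 1 attains this bound in $N=O(\sqrt{\kappa\log d})$ iterations.*

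*(b) For every integer $m\ge1$ there is $C_m$, depending only on $m$ and $\beta$, such that $T_{\rm det}\ge d^m$ whenever $\kappa\ge C_m$ and $\nu\ge C_m\kappa^{-1/(\beta-1)}$.*

*Sketch of the proof.*

**Step 1** (bias and second moment). The expectation of (2) telescopes to the sparsest level, so only that level contributes bias. Put $\gamma=\min\{\beta,3\}$ and $\Lambda=h^{\beta-\gamma}$. For $\beta<3$, let $\omega=h$ and $F(x)=\mathbb Ef(x+U)$. For $\beta\ge3$, let $\omega=h^{\beta-1}$ and $F=f$.

**Lemma 1.** *If $\tau\le h\le1$, then $\mathbb E\hat g=\nabla F(x)+e'+e''$, where*
$$\|e'\|\lesssim h^{\beta-1},\qquad \|e''\|_\infty\lesssim\Lambda\tau^{\gamma-1}+\Delta/\tau.$$
*Here $e'=0$ if $\beta<3$, and the term $\Delta/\tau$ is absent under stochastic noise. For every $i$,*
$$\mathbb E\hat g_i^2\lesssim(J+1)^3\Big(f(x)-f^*+\sigma_*^2+\omega^2+\frac{d\Delta^2}{h^2}+d\Lambda^2\tau^{2\gamma-2}\Big).$$
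*If $J=0$, the last term in the parentheses is at most $\omega^2$.*

**Step 2** (convergence). Coordinatewise second moments suffice for acceleration.

**Lemma 2.** *Let $F\ge f$ be convex with a $1$-Lipschitz gradient, and let $\sum_bD_b\le C$. Suppose that $u_b\in X_b$ and $F(\sum_bu_b)\le f^*+\varepsilon/16$. Suppose that, for some $\lambda\ge1$, the estimator of block $b$ has mean $\mu_b(x)$ and coordinate variances at most $\lambda(F(x)-f^*+V_b)$. Suppose also that*
$$|\langle\mu_b(x)-\nabla F(x),y-u_b\rangle|\le\frac{\varepsilon}{16S}\qquad\text{for all }x\text{ and all }y\in X_b.$$
*Then Algorithm 1 has expected error at most $\varepsilon$ with*
$$N=\Big\lceil C\sqrt{WS\log(d)/\varepsilon}\Big\rceil,\qquad B=\Big\lceil C\lambda N\Big(1+\frac{\sum_bR_b^2V_b}{W\varepsilon}\Big)\Big\rceil.$$

**Step 3** (lower bounds). For the third term we hide a flat valley along two coordinates, whose slope is visible only near the origin. For the fourth, we give every other coordinate a random shape at all scales above $\nu$, which masks the slope. For (b), the slope appears only when many hidden coordinates move together. ∎

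For $\beta\ge3$ the third term dominates the fourth. With a budget $T$ exceeding $\tilde O(\kappa+s)$ and polynomial in $d$, the maximum admissible deterministic noise is therefore, up to logarithms,
$$\Delta\asymp\varepsilon^{\beta/(\beta-1)}\min\{1,\sqrt{T/d}\}.$$
At a fixed number of iterations it grows as the square root of the batch size, until it saturates at a level $d$ times that of [1].

### 3.2 Stochastic adversarial noise

**Theorem 2.** *Let $\beta\ge2$ and $p=1$. For every $\Delta\ge0$,*
$$T_{\rm sto}=\tilde\Theta\big(\kappa+s+d\nu^2\kappa^\theta\big).$$
*Algorithm 1 with $J=0$ attains this bound in $N=O(\sqrt{\kappa\log d})$ iterations.*

Thus $T_{\rm det}=\tilde\Theta(T_{\rm sto})$ at all levels covered by Theorem 1(a) when $\beta\ge3$. For $2\le\beta<3$ and $\sigma_*=0$, the ratio $T_{\rm det}/T_{\rm sto}$ reaches $\tilde\Theta(\kappa^{(3-\beta)/(\beta-1)})$ at the top of that range. For $\beta=2$, the two prices of noise are $d\Delta^2/\varepsilon^4$ and $d\Delta^2/\varepsilon^3$.

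*Remark 1.* The lower bounds on the noise terms use functions without $\xi$, so they hold under exact interpolation. These functions are also smooth in the $\ell_1$-norm. Hence, for $\beta\ge3$ and large $d$, the upper exponent $2\beta/(\beta-1)$ in [10] is the correct one.

### 3.3 The $\ell_p$ setup

**Theorem 3.** *Let $\beta\ge3$ and $1<p<2$, and put*
$$\chi_p=\frac{2(p-1)}{2-p},\qquad\theta_p=\max\Big\{\frac2{\beta-1},\ \frac1{\beta-1}+\chi_p\Big\}.$$
*There is a constant $C$ such that, for $d\ge\kappa^C$,*
$$\frac{d\nu^2\kappa^{\theta_p}}{\log d}\lesssim T\le\tilde O\big(\kappa^{\chi_p}(\kappa+s)+d\nu^2\kappa^{\theta_p}\big).$$
*This holds for $T=T_{\rm sto}$ at every noise level, and for $T=T_{\rm det}$ when $\nu\le\kappa^{-C}$.*

For $p\le2\beta/(2\beta-1)$, the price of noise is therefore the same as in $\ell_1$. For every $p<2$, a dimension-free level of deterministic noise is tolerable.

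## 4 Conclusion

We determined how many function values adversarial noise costs in the high-dimensional $\ell_1$ setup. Third-order smoothness is exactly what makes admissible deterministic noise as cheap as stochastic noise.

The results have limits. They assume large $d$ and a common scale for the two smoothness constants. The estimator uses up to $O(\log d)$ calls per sample, rather than two. We do not claim that the iteration count is optimal, and we do not close the gap for $p=2$ left in [10].

## A Appendix

### A.1 Proof of Lemma 1

Condition on $\xi$. Let $\psi$ be the noiseless version of $\psi_\delta$, and put $g=\nabla f(x,\xi)$ and $G=\mathbb E\nabla\psi(U)$.

**Preliminary bounds.** The coordinates of $U$ are independent and symmetric, with $\mathbb EU_k^2=h^2/d$ and $|U_k|\le4\tau\le4h$. Hence $\mathbb E\exp(\|U\|^2/(16h^2))\le C$, so each fixed moment of $\|U\|/h$ is bounded. This remains true after altering two coordinates by $O(\tau)$.

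We have $\sum_ac_a=1$ and $\sum_ac_aa^k=0$ for $1\le k<n$. For $\beta\ge3$, Taylor's formula therefore gives
$$\|\nabla\psi(u)-g\|\lesssim\|u\|^{\beta-1},\qquad \|D^k\psi(u)\|\lesssim\|u\|^{\beta-k}\quad(2\le k\le l).$$
For $\beta<3$ we simply have $\psi(u)=f(x+u,\xi)$. In both cases,
$$\mathbb E\|\nabla\psi(U)-g\|^2\lesssim\omega^2.\tag{3}$$
If $\beta>2$, then also $\mathbb E\|\nabla^2\psi(U)\|^2\lesssim\omega^2/h^2$. Moreover, within distance $4h$ of a point $y$, the Hessian $\nabla^2\psi$ is $(\gamma-2)$-Hölder with constant $C\Lambda(y)$, where $\Lambda(y)=(\|y\|+h)^{\beta-\gamma}$.

It follows that, for a symmetric random variable $t$ with $|t|\le\tau$,
$$|\mathbb E\,\partial_k\psi(y+te_k)-\partial_k\psi(y)|\lesssim\Lambda(y)\tau^{\gamma-1}.\tag{4}$$
For $\beta=2$, (4) is just the Lipschitz property of $\nabla\psi$.

Next let $\phi=\partial_i\psi$, and let $U^{(k)}$ be $U$ with coordinate $k$ set to zero. The Efron–Stein inequality gives
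$$\operatorname{Var}\phi(U)\le\sum_k\mathbb E\big(\phi(U)-\phi(U^{(k)})\big)^2.$$
For $\beta=2$ the sum is $O(h^2)$. For $\beta>2$, the $k$th difference is at most
$$|U_k|\big(|\partial_k\phi(U^{(k)})|+C\Lambda(U^{(k)})\tau^{\gamma-2}\big).$$
The two factors are independent. Replacing $\partial_k\phi(U^{(k)})$ by $\partial_k\phi(U)$ costs another $C\Lambda(U^{(k)})\tau^{\gamma-2}$. Summing over $k$, we obtain in both cases
$$\operatorname{Var}\partial_i\psi(U)\lesssim\omega^2/d+\Lambda^2h^2\tau^{2\gamma-4}.\tag{5}$$

**One level.** Fix $j$, drop the superscripts, and let $M$ be the noiseless version of $M_j$. Given $w$ and the support of $z$, the quantity $M$ is an odd function of the signs. Let $z_{-k}$ be $z$ with coordinate $k$ set to zero, and define
$$A_k(y)=\frac1{2\tau_j}\int_{-\tau_j}^{\tau_j}\partial_k\psi(y+te_k)\,dt.$$
The discrete derivative of $M$ in the sign $z_k$ is
$$\mathsf D_kM=\tfrac12\big[A_k(w+\tau_jz_{-k})+A_k(w-\tau_jz_{-k})\big].$$
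The two terms have the same law. Put $Y_k=w+\tau_jz_{-k}$ and $U=w+\tau_jz$. Applying (4) twice gives
$$A_k(Y_k)=\mathbb E[\partial_k\psi(U)\mid w,z_{-k}]+O(\Lambda(Y_k)\tau^{\gamma-1}).\tag{6}$$

Condition on $z_i\ne0$. Then $z_iM=\mathsf D_iM+z_iM'$, where $M'$ is the average of $M$ over the sign $z_i$. By (6),
$$\mathbb E[z_iM\mid z_i\ne0]=G_i+O(\Lambda\tau^{\gamma-1}).\tag{7}$$
By (6) and Jensen's inequality, $\mathbb E(\mathsf D_iM-G_i)^2$ is bounded by the right side of (5), up to a constant.

The function $M'$ is odd in the remaining signs, so it has mean zero. The Poincaré inequality on the cube bounds its second moment by the sum of $\mathbb E(\mathsf D_kM)^2$ over $k\neq i$ in the support. Each $k$ lies in the support with probability $2^{-j}$. So (6) and (3) give
$$\mathbb E[M'^2\mid z_i\ne0]\lesssim2^{-j}\big(\|g\|^2+\omega^2+d\Lambda^2\tau^{2\gamma-2}\big).$$

The noise changes $M$ by $O(\Delta/\tau_j)$ in root mean square. Writing $Z_j=z_i^jM_j-G_i$, we have shown that
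$$\mathbb E[Z_j^2\mid z_i^j\ne0]\lesssim2^{-j}\big(\|g\|^2+\omega^2+d\Lambda^2\tau^{2\gamma-2}\big)+\frac{\omega^2}d+\Lambda^2h^2\tau^{2\gamma-4}+\frac{\Delta^2}{\tau_j^2}.\tag{8}$$

**All levels.** The erasures that produce $z^j$ are independent of $(z^{j-1},M_{j-1})$. Hence $\mathbb E[2^jM_{j-1}z^j]=\mathbb E[2^{j-1}M_{j-1}z^{j-1}]$, and
$$\mathbb E\hat g_i=\mathbb E[z_i^JM_J\mid z_i^J\ne0].$$
Apply (7) and average over $\xi$. If $\beta<3$, then $\mathbb E_\xi G=\nabla F$. If $\beta\ge3$, then $\|\mathbb E_\xi G-\nabla f\|\lesssim h^{\beta-1}$. Deterministic noise adds at most $C\Delta/\tau$ to each coordinate. Stochastic noise adds nothing, since it is independent of $z^J$. This proves the bias bound.

For the second moment, write
$$\hat g_i-G_i=Z_0+\sum_{j=1}^J2^j\mathbf 1\{z_i^j\ne0\}(Z_j-Z_{j-1}).$$
By Cauchy–Schwarz and the independence of the erasures,
$$\mathbb E(\hat g_i-G_i)^2\lesssim(J+1)\sum_{j=0}^J2^j\,\mathbb E[Z_j^2\mid z_i^j\ne0].$$
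Substitute (8), using $2^j=d(J+1)\tau_j^2/h^2$ and $\tau\le h$. Also $G_i^2\lesssim\|g\|^2+\omega^2$ by (3). Finally, co-coercivity of the gradients of $f(\cdot,\xi)$ gives
$$\mathbb E_\xi\|g\|^2\le2\sigma_*^2+4(f(x)-f^*).$$
This proves the second-moment bound. For $J=0$ we have $d\tau^2=h^2$, which gives the last claim. ∎

### A.2 Proof of Lemma 2

Let $A_k=k(k+1)/16$. Then $\alpha_k=\eta_k/A_{k+1}$ and $\eta_k^2/A_{k+1}\le1/4$. Write $u=\sum_bu_b$, $x_k^b=x^b(\pi_k^b)$ and $K_b=\mathrm{KL}(\pi_{k+1}^b\|\pi_k^b)$. Choose $\pi_*^b$ with $x^b(\pi_*^b)=u_b$.

Pinsker's inequality gives $\|x_{k+1}-x_k\|^2\le2W\sum_bK_b$. By smoothness and convexity,
$$A_{k+1}F(x_{k+1}^{ag})\le A_kF(x_k^{ag})+\eta_kF(u)+\eta_k\langle\nabla F(x_k^{md}),x_{k+1}-u\rangle+\frac W4\sum_bK_b.$$
In block $b$, replacing $\nabla F$ by $\mu_b$ costs at most $\eta_k\varepsilon/(16S)$. The optimality condition in step 3 gives
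$$\eta_k\langle g_k^b,x_{k+1}^b-u_b\rangle\le W\big[\mathrm{KL}(\pi_*^b\|\pi_k^b)-\mathrm{KL}(\pi_*^b\|\pi_{k+1}^b)-K_b\big].$$
It remains to bound $\eta_k\langle g_k^b-\mu_b,u_b-x_{k+1}^b\rangle$.

Condition on the past, and let $v=\lambda(F(x_k^{md})-f^*+V_b)/B$. We use the median-of-means argument [14]. If there are $m$ batches, Chebyshev's inequality and a union bound give
$$\mathbb P(\|\tilde g-\mu_b\|_\infty>t)\le d(4v/t^2)^{m/2}\le(8v/t^2)^{m/2}.$$
Therefore $\mathbb E\|\tilde g-\mu_b\|_\infty^2\lesssim v$, and $\mathbb E(\bar g_i-\tilde g_i)^2\lesssim v$ for every $i$.

Let $\zeta=g_k^b-\tilde g$ be the clipped vector. We split the remaining inner product into three parts.

First, by Pinsker's inequality,
$$\eta_k\langle\tilde g-\mu_b,x_k^b-x_{k+1}^b\rangle\le\frac{WK_b}4+\frac{2\eta_k^2R_b^2}W\|\tilde g-\mu_b\|_\infty^2.$$

Second, for $\|y\|_\infty\le1$, the variational formula for entropy and $e^t\le1+t+t^2$ give $\langle y,\pi'-\pi\rangle\le\mathrm{KL}(\pi'\|\pi)+\sum_i\pi_iy_i^2$. Taking $y=(4\eta_kR_b/W)(-\zeta,\zeta)$ yields
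$$\eta_k\langle\zeta,x_k^b-x_{k+1}^b\rangle\le\frac{WK_b}4+\frac{4\eta_k^2R_b^2}W\sum_i(\pi_{k,i}^{b+}+\pi_{k,i}^{b-})\zeta_i^2.$$

Third, $|y-\operatorname{clip}_ty|\le y^2/(4t)$ implies $\|\mathbb Eg_k^b-\mu_b\|_\infty\lesssim\eta_kR_bv/W$. This bounds the expectation of $\eta_k\langle g_k^b-\mu_b,u_b-x_k^b\rangle$.

Together, the three parts have expectation at most $W\,\mathbb EK_b/2+C\eta_k^2R_b^2v/W$.

Now define
$$\Psi_k=A_k(F(x_k^{ag})-f^*)+W\sum_b\mathrm{KL}(\pi_*^b\|\pi_k^b),\qquad \bar V=\frac1W\sum_bR_b^2V_b.$$
As in [5], we absorb the state-dependent variance into $\Psi_k$. Since $\|\nabla F\|^2\le2(F-f^*)$,
$$F(y)-f^*\le2(F(x)-f^*)+\|x-y\|^2.$$
For $k\ge1$, use this with $x=x_k^{ag}$, noting that $\eta_k^2\le A_k$ and $\eta_k\alpha_k\le1/4$. For $k=0$, use it with $x=u$. In both cases $\eta_k^2(F(x_k^{md})-f^*)\le2\Psi_k+C$. As $\sum_bR_b^2\le W$, we obtain
$$\mathbb E\Psi_{k+1}\le\Big(1+\frac{C\lambda}B\Big)\mathbb E\Psi_k+\frac{C\lambda(1+\eta_k^2\bar V)}B+\frac{\eta_k\varepsilon}8.$$
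With the stated $B$, iterating gives
$$\mathbb E\Psi_N\le3\big(WS\log(2d)+1+3A_N\varepsilon/16\big).$$
For the stated $N$ this is at most $A_N\varepsilon$. Since $f\le F$, the lemma follows. ∎

### A.3 Upper bounds in Theorems 1 and 2

Use one block, with $u_1=x^*$. Take $h^2=\varepsilon/8$ if $\beta<3$, and $h^{\beta-1}=c\varepsilon$ otherwise. Then
$$h^{-2}\asymp\kappa^\theta,\qquad \omega^2\le\varepsilon,\qquad F(x^*)\le f^*+\varepsilon/16.$$

Under stochastic noise take $J=0$. Under deterministic noise take the least $J$ with $\tau_J\ge C_0\nu$, where $C_0$ is a large constant. Then $\tau\le\max\{h/\sqrt d,2C_0\nu\}$. If the constant in Theorem 1(a) is small, we have $\tau\le h$ and $J\lesssim\log d$, and the bias in Lemma 1 is at most $\varepsilon/32$ in $\ell_\infty$.

Lemmas 1 and 2 now bound the number of calls by
$$\tilde O\big(\kappa+s+d\nu^2/h^2+d\Lambda^2\tau^{2\gamma-2}/\varepsilon^2\big).$$
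If $J=0$, the last term is at most $\kappa$. If $J\ge1$, then $\tau\lesssim\nu$. In that case the last term is $O(d\kappa^2\nu^{2\beta-2})$ for $\beta<3$. For $\beta\ge3$ it is at most $dh^{2\beta-4}\tau^2/\varepsilon^2\lesssim d\nu^2/h^2$. ∎

### A.4 Lower bounds in Theorems 1(a) and 2

It suffices to prove each term separately.

**The terms $\kappa$ and $s$.** These arguments are standard [5, 14]. Let $a=8\varepsilon$.

Take $f(x,\xi)=\frac\xi2(x_1\mp1)^2$ with $\xi\sim\mathrm{Bernoulli}(a)$. If $T\le1/(4a)$, all samples vanish with probability at least $3/4$. On that event the error, averaged over the sign, is at least $a/2$.

Next take $f(x,\xi)=\frac a2x_1^2-\xi x_1$ with $\xi\sim N(\pm a,\sigma_*^2)$. If $T\le\sigma_*^2/(4a^2)$, the two laws of the samples are within total variation $1/2$. The average error is then at least $a/4$.

**Gluing.** Fix a smooth convex function $\rho$ with $\rho(t)=0$ for $t\le-1$, $\rho(t)=t$ for $t\ge1$, and $\rho''>0$ on $(-1,1)$.

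Call $q$ *regular* if, on the ball $\|x\|<3$, it is smooth and convex, its derivatives of orders $0,\dots,\max\{l,2\}$ are bounded, and $D^lq$ is $(\beta-l)$-Hölder. All these bounds must be constants. To check the Hölder condition we use the following fact: it holds whenever $\|D^kq\|\lesssim r^{\beta-k}$ for $k=l,l+1$ and some $r>0$.

Let $K\ge1+\sup|q|$, and define
$$\mathcal Gq(x)=c_0\begin{cases}q(x)+\rho\big(K(\|x\|^2-2)-q(x)\big),&\|x\|<2,\\K(\|x\|^2-2),&\|x\|\ge2.\end{cases}$$
For regular $q$, the two formulas agree on $2\le\|x\|<3$. The map $(a,b)\mapsto a+\rho(b-a)$ is convex and nondecreasing in each argument, so $\mathcal Gq$ is convex. By the chain rule, $\mathcal Gq$ satisfies Assumptions 1 and 2 for a small constant $c_0\le1$.

Moreover, $\mathcal Gq=c_0q$ on the unit ball, $\mathcal Gq\ge c_0q$ for $\|x\|<2$, and $\mathcal Gq>0$ for $\|x\|\ge2$. For arbitrary $q,q'$,
$$|\mathcal Gq-\mathcal Gq'|\le|q-q'|\,\mathbf 1\{\|x\|<2\}.$$

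**The term $d\nu^2\kappa^\theta$.** Hiding a slope inside a narrow region is an idea of [6, 15]. Here the region is determined by a pair $i\ne j$. Put
$$t=x_i+x_j,\qquad y=\big(x_i-x_j,(x_k)_{k\ne i,j}\big),\qquad r=\sqrt{\|y\|^2+h^2}.$$
Note that $\|y\|^2=\|x\|^2-2x_ix_j$. Define
$$P=r\rho\Big(\frac tr-3\Big),\qquad Q=h\rho\Big(-\frac{t+3r}{28h}\Big),$$
$$V=(\|y\|^2-h^2)P+r^2P^2+K_1h^2Q,\qquad q_{ij}=\tfrac12\|y\|^2+\vartheta V.$$
Here $K_1$ is a large constant, $\vartheta=c\,h^{\max\{\beta-3,0\}}$, and $h$ is small.

*Smoothness.* For $k\ge1$, we have $\|D^kP\|+\|D^k(P^2)\|\lesssim r^{1-k}$ and $\|D^kQ\|\lesssim h^{1-k}$. The product rule gives $\|D^kV\|\lesssim\max\{1,h^{3-k}\}$ for all $k\le l+2$. This yields the smoothness bounds required for regularity, and $\vartheta\|V_{yy}\|\le1/2$.

*Convexity.* Direct differentiation gives
$$V_{tt}=(r^2-2h^2+2r^2P)P_{tt}+2r^2P_t^2+K_1h^2Q_{tt}.$$
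If $r\ge2h$, the coefficient of $P_{tt}$ is at least $r^2/2$. If $r<2h$ and $P_{tt}\ne0$, then $5h<t+3r<14h$. In that region $Q_{tt}\gtrsim1/h$, while $P_{tt}\lesssim1/h$. For large $K_1$ it follows that, everywhere,
$$V_{tt}\gtrsim r^2P_{tt}+r^2P_t^2+h^2Q_{tt}.$$
We also have $\|P_{ty}\|\le4P_{tt}$ and $\|Q_{ty}\|\le3Q_{tt}$, so
$$\|V_{ty}\|\lesssim rP_t+r^2P_{tt}+h^2Q_{tt}.$$
The last two terms are bounded, and hence $\|V_{ty}\|^2\lesssim V_{tt}$. For small $c$, the Schur complement criterion shows that $q_{ij}$ is convex.

*The minimizer.* Since $q_{ij}$ is even in $y$, for fixed $t$ it is smallest at $y=0$. There $V=h^2(P^2-P)+K_1h^2Q$, with $P\le t_+$ and $Q\ge0$. Put $g=\vartheta h^2$. The minimum value is $-g/4$. It is attained at $t=\frac12+3h$, $y=0$, a point of $\ell_1$-norm at most one. For $t\le1/8$ we have $q_{ij}\ge-g/8$.

Choose $h$ so that $g=32\varepsilon/c_0$. Then $h^{-2}\asymp\kappa^\theta$. An error below $4\varepsilon$ for $f_{ij}=\mathcal Gq_{ij}$ requires $\|x\|<2$ and $x_i+x_j>1/8$. A fixed point satisfies this for only an $O(1/d)$ fraction of pairs.

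*Indistinguishability.* The value $V(0,y)$ is a Lipschitz function $V_0$ of $\|y\|^2$. Let $q_0=\frac12\|x\|^2+\vartheta V_0(\|x\|^2)$ and $f_0=\mathcal Gq_0$.

If $|t|\ge2r$, then $4x_ix_j\ge3t^2/4$ and $|V(t,y)-V(0,y)|\lesssim t^2$. If $|t|<2r$, then $P=0$, and $|Q(t,y)-Q(0,y)|\le|t|\,\mathbf 1\{r<28h\}$. Consequently,
$$|f_{ij}-f_0|\lesssim|x_ix_j|\mathbf 1\{\|x\|<2\}+\varepsilon(|x_i|+|x_j|)\mathbf 1\{\|x\|\le63h\}.$$
For a uniformly random pair and every $x$, using $d\ge\kappa^4$,
$$\mathbb E(f_{ij}(x)-f_0(x))^2\lesssim d^{-2}+\varepsilon^2h^2/d\lesssim\varepsilon^2h^2/d.$$

Suppose that $T\le cd\Delta^2/(\varepsilon h)^2$. Under $N(0,\Delta^2)$ noise, the chain rule for KL and Pinsker's inequality show that the runs on $f_0$ and $f_{ij}$ are within average total variation $1/4$.

Under deterministic noise, let the oracle return $f_0(x)$ whenever $|f_{ij}(x)-f_0(x)|\le\Delta$, and $f_{ij}(x)$ otherwise. Apply Markov's inequality and a union bound along the run on $f_0$. The two runs coincide with probability at least $3/4$.

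In both models, the error is at least $4\varepsilon$ with probability at least $1/2$. This proves the term.

**The term $d\kappa^2\nu^{2\beta-2}$.** For $\beta\ge3$ it is dominated by the previous term, so let $2\le\beta<3$. We may assume $\nu\ge1/d$, since otherwise the term is below one.

Set $g=16\varepsilon/c_0$, $r_0=\Delta/(8g)$ and $\lambda=C\sqrt{\log d}$. Let $\chi:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Let $r$ range over $2r_0,4r_0,\dots$, up to the first value at least $2$, and put
$$w_r(t)=t\big(\chi(t/r)-\chi(2t/r)\big).$$
For $|t|<2$ these functions sum to $t-t\chi(t/r_0)$. For parameters $\zeta=(\zeta_{k,r})$, define
$$b_k(t)=\lambda^{-1}\sum_r\zeta_{k,r}r^{\beta-1}w_r(t),$$
$$q_\zeta=(\tfrac12+g)\|x\|^2+\sum_kb_k(x_k),$$
$$q_{ij,\zeta}=(\tfrac12+g)\|x\|^2-x_ix_j-g(x_i+x_j)+\sum_{k\ne i,j}b_k(x_k).$$

Suppose that $|\zeta_{k,r}|\le3\sqrt{\log d}$ for all $k\ne i,j$. At most three of the $w_r$ are nonzero at any point, and all vanish near zero. So for large $C$ we have $|b_k''|\le1/2$ and $|b_k(t)|\le t^2/4$, and $b_k''$ has a bounded $(\beta-2)$-Hölder constant. Thus $q_{ij,\zeta}$ is regular.

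Its minimum is $-g/2$, attained at $(e_i+e_j)/2$, and $q_{ij,\zeta}\ge-g(x_i+x_j)$. An error below $4\varepsilon$ therefore requires $\|x\|<2$ and $x_i+x_j>1/4$.

Write $I=\{i,j\}$, and let $\zeta_I$ collect the parameters of these two coordinates. Let $\mu$ be the value of $\zeta_I$ with entries $-g\lambda r^{1-\beta}$. Then
$$1+\|\mu\|^2\lesssim\frac{\log d}{\kappa^2\nu^{2\beta-2}}.$$
At $\zeta_I=\mu$ we have $b_i(t)=b_j(t)=-gt+gt\chi(t/r_0)$. Hence, for $\zeta_I$ in a sufficiently small ball $\mathcal B$ around $\mu$,
$$|q_\zeta-q_{ij,\zeta}|\le|x_ix_j|+3\Delta/4\qquad(\|x\|<2).$$

Our random instance has a uniform pair $I$ and a standard Gaussian $\zeta$ conditioned on $\zeta_I\in\mathcal B$. Its objective is $\mathcal Gq_{ij,\zeta}$. The oracle returns $\mathcal Gq_\zeta(x)$ whenever this is within $\Delta$ of the objective, and the exact value otherwise.

Compare this with a reference experiment in which $\zeta$ is unconditioned, $I$ is independent of it, and the oracle always returns $\mathcal Gq_\zeta$. Each answer is determined by one linear functional of $\zeta$, which we reveal. Let $\Pi$ be the orthogonal projection onto the span of the revealed functionals. Given the method's seed and these observations,
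$$\zeta\sim N(\Pi\zeta,\mathrm{Id}-\Pi),\qquad \operatorname{tr}\Pi\le T.$$
Also $\mathbb E\|\Pi\zeta\|^2\le T$, because each new orthogonal direction reveals a fresh standard Gaussian.

Suppose that $T\le cd\kappa^2\nu^{2\beta-2}/\log d$, and put $\eta=200T/d$. In the reference experiment, the following hold together with probability at least $0.9$.

1. Both $\operatorname{tr}\Pi_{II}$ and $\|(\Pi\zeta)_I\|^2$ are at most $\eta$. Each has expectation at most $2T/d$.
2. No query with $\|x\|<2$ has $|x_ix_j|>\Delta/4$. This fails with probability $O(T/(d^2\Delta^2))=O(c\kappa^4/d)$.
3. The output does not satisfy both $\|x\|<2$ and $x_i+x_j>1/4$.

On this event, the logarithm of the ratio of the posterior density of $\zeta_I$ to its prior density, at any $z\in\mathcal B$, is at least
$$\frac{\|z\|^2}2-\frac{(\|z\|+\sqrt\eta)^2}{2(1-\eta)}\ge-\log2.$$
The last inequality holds because $\eta(1+\|z\|^2)$ is a small constant.

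By Bayes' formula, the event retains probability at least $0.45$ after conditioning on $\zeta_I\in\mathcal B$. By item 2, the actual run then equals the reference run. The bound $|\zeta_{k,r}|\le3\sqrt{\log d}$ for $k\notin I$ fails with probability at most $0.05$. So some valid instance has expected error at least $0.4\cdot4\varepsilon>\varepsilon$. ∎

### A.5 Proof of Theorem 1(b)

Here constants may also depend on $m$. Let $I$ be a set of $M=2m+2$ coordinates. Put $g=32M\varepsilon/c_0$ and $r=g^{1/(\beta-1)}$. Let $Y_k$ be independent, with a common smooth density supported in $[0,1]$. Define
$$q_0=g\Big(\|x\|^2+\sum_k\mathbb E(-x_k-rY_k)_+\Big),\qquad q_I=q_0-g\,\mathbb E\Big(\min_{k\in I}(x_k+rY_k)\Big)_+.$$
The function $q_I$ is convex, by the identity
$$\sum_{k\in I}(-a_k)_+-\Big(\min_{k\in I}a_k\Big)_+=\max_{\emptyset\ne A\subseteq I}\sum_{k\in A}(-a_k).$$
Each expectation is a Lipschitz function mollified at scale $r$, so its derivatives of order $k\ge1$ are $O(r^{1-k})$. The summands in $q_0$ vanish to first order at zero, and $g=r^{\beta-1}\le r$. Hence $q_I$ is regular.

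By symmetry, its minimizer has the form $a\mathbf 1_I$. For $a\ge0$,
$$q_I(a\mathbf 1_I)=g\big(Ma^2-a-r\,\mathbb E\min_{k\in I}Y_k\big).$$
So $a=1/(2M)$, the minimizer has $\ell_1$-norm $1/2$, and the minimum is at most $-g/(4M)$.

If $\min_{k\in I}x_k\le r$, then $|q_I-q_0|\le2gr$ and $q_I\ge-2gr\ge-g/(8M)$. At such a point the error for $\mathcal Gq_I$ is at least $4\varepsilon$. If $\Delta\ge2gr$, which is the hypothesis on $\nu$, the oracle may also answer $\mathcal Gq_0$ there.

A point with $\|x\|<2$ has at most $4/r^2\le4\kappa^2$ coordinates above $r$. For a uniform $I$, it has all coordinates of $I$ above $r$ with probability at most $(4\kappa^2/d)^M$. Take a union bound over the queries and the output of the run on $\mathcal Gq_0$. Any successful method must satisfy
$$T+1\ge\tfrac12\big(d/(4\kappa^2)\big)^M\ge\tfrac12(\sqrt d/4)^{2m+2}\ge d^m+1$$
for large $\kappa$. ∎

### A.6 Proof of Theorem 3

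**Upper bound.** The $k$th largest coordinate of $x^*$ is at most $k^{-1/p}$ in absolute value. Let $u_b$ keep the coordinates of ranks $2^{b-1}\le k<2^b$. With $m_b=2^{b-1}$, we may take
$$R_b=m_b^{1-1/p},\qquad D_b=m_b^{1/2-1/p}.$$
Let $S$ be the least integer with $\sum_{k\ge2^S}k^{-2/p}\le\varepsilon/8$. Then $m_S\asymp\kappa^{p/(2-p)}$, $D_b\gtrsim\sqrt\varepsilon$ and $f(\sum_bu_b)\le f^*+\varepsilon/16$.

Choose $h_b^{\beta-1}=c\varepsilon/(SD_b)$, so that $\omega^2\lesssim\varepsilon$. Under stochastic noise take $J_b=0$. Under deterministic noise take the least $J_b$ with $\tau\ge C_0SR_b\nu$.

All of $R_b$, $1/h_b$ and $S$ are bounded by powers of $\kappa$. So if the exponent $C$ in the theorem is large, then
$$\tau\le h_b,\qquad R_b\Lambda\tau^2\le c\varepsilon/S,\qquad d\Lambda^2\tau^4\lesssim\omega^2+d\Delta^2/h_b^2.$$
In Lemma 1, pair $e'$ with the Euclidean diameter of $X_b$, and $e''$ with its $\ell_1$ diameter. This verifies the bias condition of Lemma 2. The number of calls is
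$$\tilde O\Big(R_S^2(\kappa+s)+d\nu^2\max_bR_b^2/h_b^2\Big),\qquad R_S^2\asymp\kappa^{\chi_p}.$$
The ratio $R_b^2/h_b^2$ is geometric in $b$, so its maximum is at $b=1$ or $b=S$. These two values are $\tilde O(\kappa^{2/(\beta-1)})$ and $\tilde O(\kappa^{\chi_p+1/(\beta-1)})$.

**Lower bound.** The exponent $2/(\beta-1)$ follows from A.4, since $\|x\|_p\le\|x\|_1$. For the other exponent we use an adaptive sensing argument in the style of [16].

Let $m$ be the largest integer such that $D=m^{1/2-1/p}$ satisfies $D^2\ge512\varepsilon$. Put $a=m^{-1/p}$ and $r=(CD)^{1/(\beta-1)}$. Take $m$ disjoint groups of $\lfloor d/m\rfloor$ coordinates. Independently in each group, let $v$ be zero with probability $1/2$, and otherwise have one uniformly placed entry equal to $a$. Set $v=0$ outside the groups. Then $\|v\|_p\le1$ and $\|v\|\le D$. With $\chi$ as in A.4, let
$$f_v(x)=\tfrac14\|x\|^2-\tfrac12\langle v,x\rangle\chi(\|x\|/r).$$
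The $k$th derivative of the second term is $O(Dr^{1-k})$. So Assumptions 1 and 2 hold, the minimizer is $v$, and $f_v(x)-f_v(v)\ge\|x-v\|^2/8$.

Under $N(0,\Delta^2)$ noise, let $P_j^0$ and $P_j^1$ be the laws of the run given that group $j$ is empty or nonempty. Write $x_{t,(j)}$ for the restriction of the $t$th query to that group. Convexity of KL and the chain rule give
$$\mathrm{KL}(P_j^0\|P_j^1)\le\frac{a^2}{8\lfloor d/m\rfloor\Delta^2}\,\mathbb E_{P_j^0}\sum_t\|x_{t,(j)}\|^2\mathbf 1\{\|x_t\|\le2r\}.$$
Each $P_j^0$ is at most twice the unconditional law. So the average of these divergences over $j$ is at most $2a^2r^2T/(d\Delta^2)$.

Suppose that $T\le d\Delta^2/(4a^2r^2)$, and declare group $j$ nonempty when $\|\hat x_{(j)}\|\ge a/2$. By Pinsker's inequality, the expected fraction of wrong declarations is at least $1/4$. Each contributes at least $a^2/4$ to $\|\hat x-v\|^2$. The expected error is therefore at least $D^2/128>\varepsilon$. Finally,
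$$\Delta^2/(a^2r^2)\asymp\nu^2\kappa^{\chi_p+1/(\beta-1)}.$$

For deterministic noise we may assume $T\le d$. Partition the ball $\|x\|\le2r$ into finitely many cells on which every $f_v$ varies by at most $\Delta/2$. Attach to each cell an independent Gaussian of standard deviation $\Delta/(C\sqrt{\log d})$, truncated to $[-\Delta/2,\Delta/2]$. On that cell, the oracle returns this number plus the value of $f_v$ at a fixed representative. Outside the ball it returns the exact value, which does not depend on $v$.

Each realization is a valid deterministic oracle. With probability at least $7/8$ no visited cell is truncated, and the run can then be simulated with at most $T$ calls to the Gaussian oracle. Hence, for $T\le cd\Delta^2/(a^2r^2\log d)$, the expected fraction of wrong declarations is at least $1/8$. The expected error is at least $D^2/256>\varepsilon$. ∎
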